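# Model-Free Transformers Provably Need Temporal-Difference Learning for Optimal In-Context Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can run temporal-difference (TD) methods in context. We prove converses for looped transformers, which carry a memory vector between windows of experience: reaching optimal policies forces TD structure, however the weights were obtained. For entropy-regularized control with $S$ states and $A$ actions, a block must extract at least $SA$ statistics from its context. With exactly $SA$, the statistics computed at a converged memory are the SARSA increments, up to an invertible affine map. With fewer than $2SA-2$, the memory still determines the optimal values up to a constant. Both thresholds are sharp. For ordinary $\epsilon$-greedy control, optimality determines the effective weights of the linear-attention block of Liang and Lai up to a preconditioner and scalings, and near-optimality forces approximate storage of values. Finally, over all smooth architectures, the least memory dimension that solves entropy-regularized problems of horizon $H$ from windows of length $n$ is exactly $HS(A-1)+S(\lceil H/n\rceil-1)$: an actor, plus one critic every $n$ steps.

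## 1 Introduction

A model learns in context when it adapts to a task through its input while its weights stay fixed. In in-context reinforcement learning (ICRL), that input is experience and the goal is a good policy (Laskin et al., 2023).

ICRL theory has shown that familiar algorithms are possible. Attention can run TD policy evaluation (Wang et al., 2025a), with weights that are among the global minimizers of certain pretraining losses (Wang et al., 2025b; Xie et al., 2026). Liang and Lai (2026) reached control with a block that outputs an updated parameter, which then generates the next trajectory. They construct weights for SARSA and actor-critic, and prove that imitating these updates converges locally to those weights. Later work covers Q-learning (Mo et al., 2026) and policy mirror descent (Sui et al., 2026).

These results choose the algorithm first, so they leave open whether a successful transformer could work in a different way. Yet value and TD-error signals are also reported in language models that were not trained to imitate TD (Demircan et al., 2025; Xu et al., 2026). We therefore ask:

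> *If all we know about a transformer is that it reaches good policies in context, must it be doing TD learning?*

The policy alone cannot answer this. Potential-based shaping changes the values while preserving the optimal policy (Ng et al., 1999). Some learners also store no values: policy gradient on complete episodes keeps only a policy, and so can a learner that fits and solves a model within each window. We show that values become unavoidable when the block is narrow, or when its memory is small and its window is shorter than the horizon.

Our starting point is a feature of the Liang–Lai loop. With the memory held fixed, the mean output of attention is linear in the law of a transition. A memory that is at rest in one environment is therefore at rest on a large affine family of environments, and its policy must be optimal throughout that family. We show that such families are essentially those on which a fixed TD error has mean zero.

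Our contributions are the following.

- **Necessity of SARSA.** We find the minimum attention width for optimal control, show that it forces SARSA, and find the exact width below which values must be stored (Theorem 3.1).
- **Uniqueness of the weights.** We classify the weights of the Liang–Lai block for which rest points always exist and are optimal. No teacher appears in the hypothesis (Theorem 3.2).
- **Robustness.** Near-optimal learners must store approximate values, at widths up to a small fraction of the size of a model (Theorem 3.3).
- **An exact memory–context law.** For arbitrary smooth architectures, we determine the minimum memory at every window length (Theorem 3.4).

**Additional related work** and the origins of our techniques are discussed in Appendix A.

## 2 Preliminaries

### 2.1 Transformer architecture

Given features $\phi(s,a)\in\mathbb R^d$, the block of Liang and Lai reads $n$ tokens $x_i=(\phi(s_i,a_i),\gamma\phi(s_{i+1},a_{i+1}),r_{i+1})$ and a memory token $\tilde w=(1,w)$. By their output decomposition (their Lemma C.1), one linear-attention head returns

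$$
w+\frac1n\sum_{i=0}^{n-1}(\bar V_{21}x_i)(x_i^\top P_{12}\tilde w)+\chi(w),\qquad \chi(w)=\frac1n\bar V_{22}\tilde w\,\tilde w^\top P_{22}\tilde w. \tag{1}
$$

Here $\bar V_{21}\in\mathbb R^{d\times(2d+1)}$, $P_{12}\in\mathbb R^{(2d+1)\times(d+1)}$, $\bar V_{22}$ and $P_{22}$ are the only weight blocks that affect the output.

### 2.2 Markov decision process

There are $S\ge6$ states and $A\ge2$ actions. Put $N=SA$ and fix $\gamma\in(0,1)$. Rewards lie in a fixed finite subset of $[-1,1]$ containing $-1,0,1$. An MDP is a strictly positive kernel $M(r,s'\mid s,a)$. We write $\nu_{M,\pi}$ for the stationary law of a transition $\xi=(s,a,r,s')$ under policy $\pi$.

We consider two objectives.

- **Soft.** The temperature is $\tau>0$, and every policy of full support is admissible.
- **Greedy.** Here $\tau=0$, and admissible policies are $\epsilon$-greedy for a fixed $\epsilon\in(0,1)$. They play an action $a_\pi(s)$ with probability $1-\epsilon$ and a uniform action otherwise.

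Define

$$
v^\pi(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\big(r_{t+1}-\tau\log\pi(a_t|s_t)\big),\qquad q^\pi(s,a)=\mathbb E[r+\gamma v^\pi(s')\mid s,a],
$$

and $\mathrm{Adv}^\pi=q^\pi-\tau\log\pi-v^\pi$. Let $v^*,q^*$ be the optimal values over admissible policies.

For the soft objective, $\pi$ is optimal exactly when $\mathrm{Adv}^\pi=0$ (Geist et al., 2019). For the greedy objective, it is optimal exactly when $a_\pi(s)$ maximizes $q^\pi(s,\cdot)$ for every $s$ (Sutton and Barto, 2018). Call $M$ *balanced* if $\mathrm{Adv}^\pi=0$ for an optimal $\pi$. Every MDP is balanced for the soft objective. For the greedy objective, balance means that all actions tie.

### 2.3 SARSA

Given $M$ and an optimal policy $\pi$, let

$$
\delta(\xi)=r+\gamma v_M^*(s')-q_M^*(s,a),\qquad \mathrm{TD}_M(M')=\mathbb E_{\xi\sim\nu_{M',\pi}}[e_{s,a}\,\delta(\xi)]\in\mathbb R^N,
$$

where $e_{s,a}$ is a standard basis vector. This is the mean increment of tabular (soft) SARSA when it holds the table $q_M^*$, follows $\pi$, and is placed in the environment $M'$.

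### 2.4 Looped learners

A *looped learner* has a memory $w\in\mathbb R^m$ and an admissible policy $\pi_w$. In each round it reads a fresh stationary window of $n$ transitions generated by $\pi_{w_t}$ and sets

$$
w_{t+1}=w_t+\alpha_t f(w_t,\text{window}_t). \tag{2}
$$

Its *mean update* is $F(w,M)=\mathbb Ef(w,\text{window})$. We also allow the long-window limit, in which $f=F$. A *rest point* for $M$ is a zero of $F(\cdot,M)$.

The learner has *width* $k$ if, for some maps $\psi(w,\xi)\in\mathbb R^k$ and $\mathcal U$,

$$
F(w,M)=\mathcal U\big(w,z(w,M)\big),\qquad z(w,M)=\mathbb E_{\xi\sim\nu_{M,\pi_w}}\psi(w,\xi).
$$

No regularity is imposed on $\psi$ or $\mathcal U$. Two examples, both without positional encodings, are the following.

- A layer of linear or ReLU attention has width $m$, with $F=z$. This holds for any window length, any number of heads and any token embedding. Dependence on the next action is averaged into $\psi$. In particular, (1) has width $d$.
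- In the long-window limit, a softmax layer followed by any MLP has width equal to the total head dimension plus the number of heads. The extra statistics are the normalizers.

The learner is *smooth* if $\pi_w$ and $f$ are continuously differentiable. A rest point is *stable* if all eigenvalues of $\partial_wF$ have negative real part. For smooth learners we take deterministic steps $\alpha_t\in(0,1]$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

## 3 Main Results

Section 3.1 identifies the computation of a narrow learner, and Section 3.2 deduces the weights of (1). Section 3.3 allows suboptimal policies and much larger width. Section 3.4 removes the restriction on width altogether.

### 3.1 Transformers must implement SARSA

A rest point $w$ for $M$ is *certified* if $\pi_w$ is optimal for every $M'$ in some neighborhood of $M$ for which $w$ is a rest point. This property follows from good performance.

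**Proposition 3.1 (Performance implies certification).** *A rest point $w$ for $M$ is certified in each of the following cases.*

*(a) In every MDP and from every initial memory, the mean loop $w_{t+1}=w_t+\alpha_tF(w_t,\cdot)$ satisfies $v^{\pi_{w_t}}\to v^*$.*

*(b) The learner is smooth, $w$ is stable, and the loop (2) starts from one fixed memory. In $M$ it converges to $w$ with positive probability. In almost every $M'$ near $M$, it satisfies $v^{\pi_{w_t}}\to v^*$ almost surely.*

*In case (b), $w$ extends to a $C^1$ family of rest points $w(M')$, all with optimal policies.*

The proof is in Appendix D. The last condition in (b) holds whenever pretraining, by any method, achieves $\mathbb E\limsup_t\|v^*-v^{\pi_{w_t}}\|_\infty=0$ under a task prior with positive density near $M$.

**Theorem 3.1 (Necessity of SARSA).** *Suppose a learner of width $k$ has a certified rest point $w$ for a balanced MDP $M$. Let $\mu\in\mathbb R^N$ be the state–action marginal of $\nu_{M,\pi_w}$.*

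*(i) We have $k\ge N$.*

*(ii) If $k=N$, there is an invertible matrix $\Lambda$ such that*
$$
z(w,M')=z(w,M)+\Lambda\,\mathrm{TD}_M(M')\qquad\text{for every MDP }M'.
$$

*(iii) If $k<2N-2$, then for each $c\perp\mu$ there is $\lambda_c\in\mathbb R^k$ such that*
$$
\lambda_c^\top\big(z(w,M')-z(w,M)\big)=c^\top\mathrm{TD}_M(M')\qquad\text{for every MDP }M'.
$$
*Moreover, all balanced MDPs for which $w$ is a certified rest point have the same $q^*$, up to an additive constant.*

*(iv) Both thresholds are sharp for the soft objective. There are learners of widths $N$ and $2N-2$ with a certified rest point in every MDP, and the last conclusion of (iii) fails for the second.*

The proof is in Appendix E. The hypothesis gives the memory no interpretation and mentions only the quality of the policy. Nevertheless, unnormalized attention with $m=N$ must satisfy $F(w,M')=\Lambda\,\mathrm{TD}_M(M')$. Once it has solved one task, its mean response to any new environment is a preconditioned SARSA step.

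### 3.2 Optimality determines the weights

Consider (1) with $d=N$, as in the tabular SARSA experiments of Liang and Lai. Let $\Phi$ have rows $\phi(s,a)^\top$. Use the greedy objective, with $\pi_w$ being $\epsilon$-greedy for $\Phi w$ under a fixed tie-breaking rule.

**Theorem 3.2 (Uniqueness of the weights).** *The following are equivalent.*

*(a) For every MDP and every invertible $\Phi$, the block (1) has a rest point, and all its rest points have optimal policies.*

*(b) We have $\chi\equiv0$, and for some invertible $G$ and scalars $c\ne0$, $\sigma>0$,*
$$
\bar V_{21}=\begin{bmatrix}G&0&0\end{bmatrix},\qquad P_{12}=c\begin{bmatrix}0&-I_d\\0&I_d\\\sigma&0\end{bmatrix}.
$$

The proof is in Appendix F. The weights in (b) run semi-gradient SARSA with preconditioner $cG$ and rewards multiplied by $\sigma$, at every memory and on every window. The manifold of Liang and Lai is the case $cG=\alpha I$, $\sigma=1$. Thus the TD error, the correct discount, and the absence of the next feature from the value matrix all follow from optimal control alone.

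### 3.3 Near-optimal transformers must store values

We keep the greedy objective and drop balance and exact optimality. For $\kappa\in(0,1)$, call $M$ *$\kappa$-regular* if, for all $s,a,s'$,

$$
M(0,s'|s,a)\ge\frac\kappa S,\qquad \sum_rM(r,s'|s,a)\le\frac1{\kappa S}.
$$

A state is *$\Delta$-contested* if the two largest entries of $q^*(s,\cdot)$ differ by at most $\Delta$.

**Theorem 3.3 (Approximate necessity).** *Suppose a learner has width $k$, and every rest point $w$ in every MDP satisfies $\|v^*-v^{\pi_w}\|_\infty\le\zeta$. Fix $\Delta>0$ and $\ell\ge1$, and suppose*
$$
\eta:=\frac{3}{\gamma\kappa^3}\Big(\Delta+\frac{2\zeta}{1-\epsilon}\Big)<\frac1\kappa .
$$
*Then each memory $w$ determines a list $\mathcal V(w)\subset\mathbb R^S$ with*
$$
\log|\mathcal V(w)|\le\log N+\frac{1+k/\ell}{(\kappa\eta)^2}\log\frac3{\kappa\eta}
$$
*and the following property. If $M$ is $\kappa$-regular, has at least $\ell$ states that are $\Delta$-contested, and has $w$ as a rest point, then*
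$$
\min_{\hat v\in\mathcal V(w),\,c\in\mathbb R}\ \frac1S\sum_s|v_M^*(s)-\hat v(s)-c|\le14\eta+\zeta .
$$

The proof is in Appendix G. To read the bound, fix $A$, $\kappa\le1/2$ and a small $\eta$, and let $\ell=\Omega(S)$. One policy is optimal for $2^{\Omega(S)}$ well-separated value functions: take uniform transitions and mean rewards $v(s)-\gamma S^{-1}\sum_{s'}v(s')$, with $v\in\{\pm1/8\}^S$.

At width $k=O(S)$, the memory leaves only $O(\log S)$ of these $\Omega(S)$ bits undetermined. At any width $k=o(S^2)$, it leaves $o(S)$ undetermined. This range is optimal in order, because $O(S^2)$ statistics suffice to read the whole model and store only its optimal policy.

### 3.4 Every architecture needs a critic

Deep transformers can combine different positions in a window, so they need not have small width. We now allow any smooth $f$.

Consider episodes of $H$ stages with the undiscounted soft objective and a uniform initial state. The kernels $M_h$ and the policy depend on the stage. Kernels may have zeros, provided every state is reachable at every stage. A window consists of a uniform stage $h$ and transitions $h,\dots,\min(h+n-1,H)$ of a fresh episode.

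A smooth learner *solves* this problem if, in every such MDP, the loop (2) from a fixed initial memory converges almost surely to a stable rest point with an optimal policy.

Let $B=\lceil H/n\rceil$. The stages $h_b=(b-1)n+1$, for $1\le b\le B$, are *checkpoints*. A *corridor MDP* has arbitrary positive kernels at checkpoints. At the other, *idle*, stages it keeps the state and pays zero.

**Theorem 3.4 (Memory–context law).** *The least memory dimension of a smooth learner that solves the episodic problem is*
$$
m^*=HS(A-1)+S\big(\lceil H/n\rceil-1\big).
$$
*Moreover, let a learner with memory dimension $m$ solve the problem, and let $w$ be a limit reached with positive probability in a corridor MDP. Let $j_b$ be the affine dimension, modulo constants, of the set of values $v^*_{h_b}$ over all corridor MDPs with rest point $w$. Then*
$$
\sum_{b=2}^Bj_b\le\frac{m-m^*}{S(A-1)-2}. \tag{3}
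$$

The proof is in Appendix H. For $n=H$, the minimum is the size of a policy, as in REINFORCE. For $n=1$, it is the size of a tabular actor-critic. If $m<m^*+S(A-1)-2$, the memory determines the values at checkpoints $2,\dots,B$ up to constants. If $m=O(HSA)$, it determines all but $O(H)$ of these $(B-1)(S-1)$ degrees of freedom.

## 4 Conclusion

Existing constructions show that transformers can perform TD learning. Our results give conditions under which they must. At minimal width, optimality forces SARSA statistics and, for linear attention, SARSA weights. Below the size of a model, near-optimality forces approximate values into memory. For arbitrary smooth architectures, a window shorter than the horizon forces additional memory, exactly the size of a critic.

### 4.1 Limitations

We characterize successful learners and do not prove that a training procedure finds one. Apart from Theorem 3.2, the conclusions concern memories at rest and leave the transient unconstrained. The problems are tabular or use invertible features. For the greedy objective, Theorem 3.1 applies only at balanced MDPs, and Theorem 3.3 needs regular kernels and contested states. Inequality (3) concerns corridor MDPs only.

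## A Additional Related Works

**Necessity results.** Richens et al. (2025) and Nayebi (2026) derive world models or predictive state from competence on rich families of goals. Yamin et al. (2026) study what an agent must remember to succeed across environments. The values in our results cannot be recovered from the policy; they are forced by the learning loop. Zhao et al. (2026) bound the memory needed to reproduce prescribed policy-evaluation iterates, whereas Theorem 3.4 prescribes no algorithm. Value equivalence (Grimm et al., 2020) shows that preserving suitable Bellman backups suffices for planning, and Theorem 3.1 is a converse at small width.

**Techniques.** Studying a moment equation through the affine set of laws that satisfy it is standard in elicitation theory (Osband, 1985; Frongillo and Kash, 2021). Lemma B.2 adapts the differentiation argument for spaces of matrices of bounded rank, which goes back to Flanders (1962). Appendix G combines a volume argument in the style of Carl (1981) with the energy argument of Frieze and Kannan (1999); Hu et al. (2022) prove a closely related entropy duality. Proposition 3.1(b) is a standard trapping argument from stochastic approximation (Benaïm, 1999). The learner attaining $m^*$ is a variant of $n$-step actor-critic.

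## B Supporting Lemmas

Fix a policy $\pi$ of full support and an MDP $M$, and write $\nu=\nu_{M,\pi}$. Let $\mathcal T$ be the space of signed measures $X$ on transitions such that:

- $X$ has total mass zero;
- its marginals satisfy $X(s,a)=X(s)\pi(a|s)$;
- its marginals in $s$ and $s'$ agree.

The map $M'\mapsto\nu_{M',\pi}$ is a bijection onto the strictly positive points of $\nu+\mathcal T$. Its inverse is conditioning on $(s,a)$. Write $M_X$ for the MDP corresponding to $\nu+X$.

For a function $f$ of transitions and a function $u\in\mathbb R^S$, define

$$
X[f](s,a)=\sum_{r,s'}X(s,a,r,s')f(s,a,r,s'),\qquad Du(\xi)=\gamma u(s')-u(s).
$$

If $\nu'$ is positive, the map $u\mapsto\nu'[Du]$ is injective, since $\nu'[Du]=0$ gives $\|u\|_\infty\le\gamma\|u\|_\infty$.

Call $g\in\mathbb R^N$ *centered* if $\sum_a\pi(a|s)g(s,a)=0$ for all $s$. Call $f$ *null* if it integrates to zero against every $X\in\mathcal T$. Dualizing the three constraints shows that the null functions are exactly

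$$
\text{constant}+g(s,a)+y(s')-y(s),\qquad g\text{ centered}. \tag{4}
$$

**Lemma B.1 (Independence).** *Let $\delta-r$ be a function of $(s,a,s')$, let $u_1,\dots,u_j$ be linearly independent modulo constants, and let $c_0,\dots,c_j,g\in\mathbb R^N$. Then $c_0\delta+\sum_{i\ge1}c_iDu_i+g$ is null if and only if $c_0=0$, each $c_i$ is constant, and*
$$
\sum_a\pi(a|s)g(s,a)-(1-\gamma)\sum_{i\ge1}c_iu_i(s)
$$
*does not depend on $s$.*

Say that $f$ is *absorbed* on a subspace $L\subseteq\mathcal T$ if, for every sufficiently small $X_0\in L$ with $X_0[f]=0$,

$$
X[f]\in\{(\nu+X_0)[Du]:u\in\mathbb R^S\}\qquad\text{for all }X\in L.
$$

This property passes to subspaces of $L$.

**Lemma B.2 (Descent).** *Let $f$ be absorbed on $L$. Define the linear map $u_f:L\to\mathbb R^S$ by $X[f]=\nu[Du_f(X)]$. For every $u\in u_f(L)$, the function $Du$ is absorbed on $\ker u_f=\{X\in L:X[f]=0\}$.*

## C Proof of Supporting Lemmas

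### C.1 Proof of Lemma B.1

A function of the form (4) does not depend on $r$, which forces $c_0=0$. It is also a function of $(s,a)$ plus a function of $s'$. Hence, for any two state–action pairs $x,x'$, the function $\sum_i(c_i(x)-c_i(x'))u_i$ is constant. So each $c_i$ is constant.

Modulo null functions, $Du_i$ equals $-(1-\gamma)u_i(s)$. By (4), a function of $(s,a)$ is null exactly when its $\pi$-average is independent of $s$. This gives both directions. ∎

### C.2 Proof of Lemma B.2

Write $u=u_f(X_1)$. For small $X_0\in\ker u_f$, absorption of $f$ gives a unique $y(X_0)\in\mathbb R^S$ with

$$
\nu[Du]=X_1[f]=(\nu+X_0)[Dy(X_0)].
$$

By injectivity, $y$ is smooth, and $y(X_0)=u$ whenever $X_0[Du]=0$. Differentiate at such an $X_0$ in a direction $X\in\ker u_f$. This gives $X[Du]=-(\nu+X_0)[D\,\partial_Xy]$, as required. ∎

## D Proof of Proposition 3.1

For (a), a mean loop started at a rest point stays there. Its policy must therefore be optimal.

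For (b), stability gives an inner product in which $\partial_wF$ has negative definite symmetric part. The implicit function theorem gives a $C^1$ family $w(M')$. By continuity, there are $c>0$ and a ball $\mathcal B$ of radius $2\varrho$ about $w$ such that

$$
\langle x-w(M'),F(x,M')\rangle\le-c|x-w(M')|^2
$$

for $x\in\mathcal B$ and $M'$ near $M$. In particular, $w(M')$ is the only rest point in $\mathcal B$. While $w_t\in\mathcal B$, the error $e_t=|w_t-w(M')|^2$ satisfies

$$
\mathbb E[e_{t+1}\mid\text{past}]\le e_t-2c\alpha_te_t+C\alpha_t^2 \tag{5}
$$

for a constant $C$.

Choose $t_0$ such that $C\sum_{t\ge t_0}\alpha_t^2<\varrho^2/4$ and the event $|w_{t_0}-w|<\varrho/4$ has positive probability in $M$. It also has positive probability in nearby $M'$, where we may assume $|w(M')-w|<\varrho/4$.

Condition on this event. The process $e_t+C\sum_{i\ge t}\alpha_i^2$, stopped on leaving $\mathcal B$, is a nonnegative supermartingale that starts below $\varrho^2/2$. Leaving requires $e_t\ge\varrho^2$, so it has probability at most $1/2$. If the process never leaves, the Robbins–Siegmund theorem applied to (5) says that $e_t$ converges and $\sum\alpha_te_t<\infty$, almost surely. Hence $e_t\to0$.

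So $w_t\to w(M')$ with positive probability. The policy of $w(M')$ is therefore optimal for almost every nearby $M'$, and by continuity for all of them. If $w$ is a rest point for such an $M'$, then $w=w(M')$. ∎

## E Proof of Theorem 3.1

Write $\pi=\pi_w$ and $v=v_M^*$. Balance gives $\delta=r-\tau\log\pi+Dv$ and $\nu[\delta]=0$. Let

$$
L=\Big\{X\in\mathcal T:\sum_\xi X(\xi)\psi(w,\xi)=0\Big\}.
$$

Its codimension in $\mathcal T$ is at most $k$. For small $X\in L$ we have $z(w,M_X)=z(w,M)$. So $w$ is a rest point for $M_X$, and $\pi$ is optimal there.

**Step 1: $\delta$ is absorbed on $L$.** Take a small $X_0\in L$ with $X_0[\delta]=0$, and any $X\in L$. Let $v_t$ and $\mathrm{Adv}_t$ be the value and advantage of $\pi$ in $M_{X_0+tX}$. Since $(\nu+X_0)[\delta]=0$, we have $v_0=v$ and $\mathrm{Adv}_0=0$.

The derivative of $\mathrm{Adv}_t$ at zero vanishes. For the soft objective, $\mathrm{Adv}_t=0$ for all small $t$. For the greedy objective, $\mathrm{Adv}_t(s,a_\pi(s))-\mathrm{Adv}_t(s,a)$ is nonnegative and vanishes at $t=0$, so its derivative is zero. The claim follows because $\mathrm{Adv}_t$ is centered.

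With $\mu_t$ the state–action marginal,

$$
(\nu+X_0+tX)[\delta+D(v_t-v)](s,a)=\mu_t(s,a)\,\mathrm{Adv}_t(s,a).
$$

Differentiating at zero gives $X[\delta]=-(\nu+X_0)[D\dot v_0]$.

**Step 2: Iterating the descent.** Start with $L_0=L$, $f_0=\delta$ and an empty list of state functions. At stage $i$, the function $f_i$ is absorbed on $L_i$. Append elements of $u_{f_i}(L_i)$ to the list, keeping it linearly independent, until its span contains $u_{f_i}(L_i)$. Put

$$
L_{i+1}=\{X\in L_i:X[f_i]=0\}.
$$

If the list has an $(i+1)$-st element $u_{i+1}$, continue with $f_{i+1}=Du_{i+1}$. This function is absorbed on $L_{i+1}$, by Lemma B.2 applied at the stage when $u_{i+1}$ was appended. Otherwise stop.

Let $U$ be the final span and $J=\dim U\le S$. There are $J+1$ stages, and each lowers the dimension by at most $J$. The final subspace lies in

$$
\mathcal T_U=\{X\in\mathcal T:X[\delta]=0,\ X[Du]=0\text{ for all }u\in U\}.
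$$

Therefore

$$
k\ge\operatorname{codim}\mathcal T_U-J(J+1). \tag{6}
$$

**Step 3: Counting constraints.** The space $\mathcal T_U$ is defined by $(J+1)N$ linear constraints.

If $\mathbf 1\notin U$, Lemma B.1 shows that they are independent. Then (6) gives $k\ge(J+1)(N-J)$. This equals $N$ for $J=0$ and is at least $2N-2$ for $1\le J\le S-1$.

If $\mathbf 1\in U$, take a basis of $U$ that contains $\mathbf 1$. The multiples of $D\mathbf 1=\gamma-1$ supply the arbitrary function $g$ in Lemma B.1. The dependencies among the constraints then have dimension $(J-1)+1+(N-S)$. These terms count the constants $c_i$, the free constant, and the centered part of $g$. Hence

$$
k\ge JN+S-J^2-2J.
$$

For $J=1$ this is $N+S-3>N$. For $J=2$ it is $2N+S-8\ge2N-2$. For $J=S$ it is at least $2N-2$, because $(S-2)N\ge2S(S-2)\ge S^2+S-2$. By concavity, it is at least $2N-2$ for all $2\le J\le S$.

This proves (i). It also shows that $k=N$ forces $U=0$, and that $k<2N-2$ forces $U\subseteq\mathbb R\mathbf 1$.

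**Step 4: Reading out the TD errors.** For any MDP $M'$, put $X=\nu_{M',\pi}-\nu$. Then

$$
X[\delta]=\mathrm{TD}_M(M'),\qquad \sum_\xi X(\xi)\psi(w,\xi)=z(w,M')-z(w,M).
$$

If $k=N$, then $X[\delta]=0$ on $L$. The map $X\mapsto X[\delta]$ is onto $\mathbb R^N$ by Lemma B.1. So the two linear maps above have the same kernel and rank $N$, which proves (ii).

If $k<2N-2$, then $X[\delta]\in\mathbb R\,\nu[D\mathbf 1]=\mathbb R\mu$ on $L$. For $c\perp\mu$, the functional $c^\top X[\delta]$ vanishes on $L$. It is therefore a linear combination of the $k$ statistics.

Now let $M_1,M_2$ be balanced and share the certified rest point $w$. Each contributes an $(N-1)$-dimensional space of functionals $c^\top X[\delta_i]$, $c\perp\mu_i$, inside the same space of dimension at most $k<2N-2$. Hence $c_1\delta_1-c_2\delta_2$ is null for some nonzero $c_i\perp\mu_i$. The coefficient of $r$ gives $c_1=c_2$, so $c_1D(v_1-v_2)$ is null. Since $c_1\perp\mu_1$, it is not constant. Lemma B.1 then forces $v_1-v_2$ to be constant. As $q_i^*=v_i+\tau\log\pi$, this proves (iii).

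**Step 5: Sharpness.** Tabular soft Q-learning has width $N$. Its only rest point is $q^*$, the fixed point of the soft Bellman contraction.

For width $2N-2$, fix a nonconstant $u_0\in\mathbb R^S$. Let the memory encode a policy $\pi$, a function $u\perp u_0$ and a line in $\mathbb R^N$. The statistics are the components of

$$
\nu[r-\tau\log\pi+Du]\quad\text{and}\quad\nu[Du_0]
$$

orthogonal to that line. Let $\mathcal U$ vanish exactly when all these statistics vanish.

At rest, the nonzero vector $\nu[Du_0]$ spans the line. So $\nu[r-\tau\log\pi+D(u+tu_0)]=0$ for some $t$, and $\pi$ is optimal. Conversely, every MDP has a rest point, with $u$ the projection of $v^*$ onto $u_0^\perp$. Now keep the state transitions and change the mean rewards by $-t\,\mathbb E[Du_0\mid s,a]$, with $t$ small. This preserves the rest point and changes $v^*$ by $tu_0$. ∎

## F Proof of Theorem 3.2

Under (b), the rest points are the solutions of $\Phi w=\sigma q^{\pi_w}$. Their policies are greedy for their own values, hence optimal. One solution is $w=\sigma\Phi^{-1}q^*$. This proves (a).

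Now assume (a). We use the following observation. Given $\pi$ and $q$ with $\|q\|_\infty<1/2$, some MDP has $q^\pi=q$: take uniform transitions and solve for the mean rewards, which lie in $(-1,1)$. If $q(s,a)=v(s)$, this MDP is balanced. We identify state functions with vectors in $\mathbb R^N$ that do not depend on the action.

**Step 1: The value matrix.** Fix an invertible $\Phi$, a state function $v$ with $\|v\|_\infty<1/2$, and a rest point $w$ of a balanced MDP with value $v$. Write

$$
\bar V_{21}=[G\ \ G'\ \ \beta],\qquad P_{12}\tilde w=(p,p',\rho),\qquad \bar\phi(s)=\sum_a\pi_w(a|s)\phi(s,a).
$$

With $\phi=\phi(s,a)$ and $\phi^+=\phi(s',a')$, the block has $F=z$ for

$$
\psi=\mathbb E_{a'}\big[(G\phi+\gamma G'\phi^++\beta r)(p^\top\phi+\gamma p'^\top\phi^++\rho r)\big]+\chi(w).
$$

By Theorem 3.1(ii), there is an invertible $\Lambda$ such that every coordinate of $\psi-\Lambda\phi\delta$ is null and has mean zero. Null functions do not depend on $r$, which takes at least three values. Comparing coefficients of $r^2$ and $r$ gives

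$$
\rho\beta=0,\qquad \rho\big(G\phi+\gamma G'\bar\phi(s')\big)+\beta\big(p^\top\phi+\gamma p'^\top\bar\phi(s')\big)=\Lambda\phi .
$$

If $\rho=0$, the left side of the second equation lies on one line, while the right side spans $\mathbb R^d$. So $\rho\ne0$, $\beta=0$, and $G'\bar\phi(s')$ is independent of $s'$.

If $G'$ had a nonzero row, we could choose $\Phi$ to send that row to a nonconstant state function, a contradiction. Hence $G'=0$, $\Lambda=\rho G$, and $G$ is invertible.

**Step 2: The score at rest.** The remaining null function is

$$
G\phi\,\big[p^\top\phi+\rho v(s)+\gamma\big(p'^\top\bar\phi(s')-\rho v(s')\big)\big]+\chi(w).
$$

By (4), it is a function of $(s,a)$ plus a function of $s'$. So $p'^\top\bar\phi(s')-\rho v(s')$ is a constant, which we call $\rho t$. Let $e(s,a)$ denote the bracket. Since the function is null with mean zero,

$$
\sum_a\pi_w(a|s)e(s,a)G\phi(s,a)=-\chi(w)\quad\text{for every }s.
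$$

The vectors $G\phi(s,a)$ form a basis, so $e=0$ and $\chi(w)=0$. From now on divide $p,p'$ by $\rho$. We have shown that

$$
\Phi p=-v-\gamma t\mathbf 1,\qquad p'^\top\bar\phi(s)=v(s)+t. \tag{7}
$$

**Step 3: The range of $P_{12}$.** Let $\mathcal P=\{(p,p'):(p,p',1)\in\operatorname{range}P_{12}\}$. This is an affine space of dimension at most $d$.

Given independent $\omega,\iota\in\mathbb R^d$, choose $\Phi$ such that $\Phi\iota=\mathbf 1$ and $v=\Phi\omega$ is a small state function. By (7), some point of $\mathcal P$ has $p=-\omega-\gamma t\iota$. Thus the projection of $\mathcal P$ to $p$ meets every line that avoids the origin. No proper affine subspace does so. Hence $\mathcal P$ is a graph, given by $p+p'=Zp+z_0$ for a fixed matrix $Z$ and vector $z_0$.

Put $W=\gamma Z+(1-\gamma)I$ and $y(t)=z_0-Z\omega-tW\iota$. For a point satisfying (7), we have $y(t)=p+p'-(1-\gamma)t\iota$, and so $\bar\phi(s)^\top y(t)=0$ for all $s$.

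The span of $\omega,\iota,y(0),y(1)$ has dimension at most four. We may therefore choose $\Phi$ to send this whole span into the state functions. For that choice, $\Phi y(t)=0$. Consequently,

$$
z_0-Z\omega\in\mathbb R\,W\iota\qquad\text{for all independent }\omega,\iota.
$$

Suppose $z_0-Z\omega\ne0$ for some $\omega\ne0$. Then $W$ sends every $\iota\notin\mathbb R\omega$ to a nonzero multiple of this vector. So $W$ has rank one and a kernel of dimension at most one, which is impossible for $d\ge3$. Hence $Z=0$ and $z_0=0$. Equation (7) now gives $t=0$ and $(p,p')=(-\omega,\omega)$.

**Step 4: The reward coefficient.** The range of $P_{12}$ has dimension $d+1$, so $P_{12}$ is injective. For each $\omega\ne0$, Step 3 supplies $w$ and $\rho\ne0$ with $P_{12}\tilde w=\rho(-\omega,\omega,1)$ and $\chi(w)=0$.

The first coordinate of the preimage of $(-\omega,\omega,1)$ is $1/\rho$. It is an affine function of $\omega$ with no zero away from the origin, so it is constant. It follows that

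$$
P_{12}\tilde w=\rho\,(-\omega(w),\omega(w),1)\qquad\text{for all }w,
$$

with $\rho\neq0$ constant and $\omega(\cdot)$ an affine bijection. By continuity, $\chi\equiv0$.

**Step 5: Alignment with the policy.** Suppose $w\ne0$ and $\omega(w)$ is not a nonnegative multiple of $w$. Choose $y$ with $y^\top w>0>y^\top\omega(w)$. Set one feature $\phi(s,a)=y$, and complete it to a basis with very small features. Then rescale $\Phi$ so that $\|\Phi\omega(w)\|_\infty<1/2$.

In an MDP with $q^{\pi_w}=\Phi\omega(w)$, the memory $w$ is at rest. Its greedy action at $s$ is $a$, which does not maximize $q^{\pi_w}(s,\cdot)$. This contradicts (a).

So the affine bijection $\omega(\cdot)$ maps each ray from the origin into itself. It therefore fixes the origin and has every nonzero vector as an eigenvector. Hence $\omega(w)=w/\sigma$ with $\sigma>0$, and (b) holds with $c=\rho/\sigma$. ∎

## G Proof of Theorem 3.3

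Fix $w$ and $\pi=\pi_w$. Let $\mathcal C$ be the class of MDPs in the statement, which we may assume nonempty. Use the inner product $\langle h,u\rangle=S^{-1}\sum_sh(s)u(s)$ and the corresponding normalized norms. Let $\mathcal H$ be the set of mean-zero state functions with $\|h\|_\infty\le1$. By duality,

$$
\min_c\|u-c\|_1=\max_{h\in\mathcal H}\langle h,u\rangle. \tag{8}
$$

For $M\in\mathcal C$, let $u_M$ be $v_M^\pi$ minus its mean. Regularity gives $\operatorname{osc}v^\pi\le2+(1-\kappa)\operatorname{osc}v^\pi$, where osc is maximum minus minimum. Hence $\|u_M\|_2\le1/\kappa$. It also gives $\kappa\le S\mu(s)\le1/\kappa$ for the stationary state law $\mu$.

Let $\Omega=\{(s,a):a\ne a_\pi(s)\}$. Call $(s,a)\in\Omega$ *close for $M$* if

$$
q^\pi(s,a)\ge q^\pi(s,a_\pi(s))-\Delta-\zeta .
$$

Since $q^*-\zeta\le q^\pi\le q^*$, every $M\in\mathcal C$ has at least $\ell$ close pairs. For $x\in\Omega$ and a family $\mathbf h=(h_x)_{x\in\Omega}$ of mean-zero functions, define the seminorms

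$$
\|h\|_x=\sup\{|\langle h,u_M\rangle|:M\in\mathcal C,\ x\text{ close for }M\},\qquad\|\mathbf h\|_*=\max_x\|h_x\|_x,
$$

with $\sup\emptyset=0$. Then $\|\mathbf h\|_*\le\|\mathbf h\|_\infty/\kappa$.

**Step 1: Invisible perturbations.** Set $h_{s,a_\pi(s)}=0$ and $g_{s,a}=h_{s,a}-\sum_b\pi(b|s)h_{s,b}$. Define

$$
X_{\mathbf h}(s,a,r,s')=\frac{\kappa^2}{3S^2}\,\pi(a|s)\,g_{s,a}(s')\,\mathbf 1\{r=0\}.
$$

This measure lies in $\mathcal T$. Let $L$ consist of those $\mathbf h$ for which $\psi(w,\cdot)$ integrates to zero against $X_{\mathbf h}$. The space $L$ has codimension at most $k$ and does not depend on $M$.

Take $\mathbf h\in L$ with $\|\mathbf h\|_\infty\le1$, and $M\in\mathcal C$. Both measures $\nu_{M,\pi}\pm X_{\mathbf h}$ are positive, and $w$ is a rest point of the corresponding MDPs. The law of $(r,s')$ given $s$ under $\pi$ is unchanged, so $v^\pi$ is unchanged. The difference $q^\pi(s,a)-q^\pi(s,a_\pi(s))$ therefore changes by exactly

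$$
\pm\frac{\gamma\kappa^2}{3S\mu(s)}\langle h_{s,a},u_M\rangle .
$$

After the change, this difference is at most $\zeta/(1-\epsilon)$. Otherwise one policy-improvement step would gain more than $\zeta$. For a close pair, this yields $|\langle h_{s,a},u_M\rangle|\le\eta$. Thus

$$
\|\mathbf h\|_*\le\eta\|\mathbf h\|_\infty\qquad\text{on }L.
$$

**Step 2: A volume bound.** The quotient by $L$ has dimension at most $k$. In the quotient of the sup norm, its unit ball is covered by at most $(3/(\kappa\eta))^k$ balls of radius $\kappa\eta$.

Suppose two points of $\mathcal H^\Omega$ map into the same ball. Their difference is $\mathbf l+\mathbf e$, with $\mathbf l\in L$, $\|\mathbf e\|_\infty\le2\kappa\eta$ and $\|\mathbf l\|_\infty\le4$. Their $\|\cdot\|_*$-distance is therefore at most $6\eta$.

For each $x$, choose a maximal set $\mathcal N_x\subset\mathcal H$ whose pairwise $\|\cdot\|_x$-distances exceed $6\eta$. Distinct points of $\prod_x\mathcal N_x$ cannot map into the same ball, so $\prod_x|\mathcal N_x|\le(3/(\kappa\eta))^k$. Every $M\in\mathcal C$ thus has a close pair $x$ with

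$$
|\mathcal N_x|\le n_0:=(3/(\kappa\eta))^{k/\ell}.
$$

**Step 3: A short label.** Fix such an $x$ and start from $\tilde u=0$. While some $h\in\pm\mathcal N_x$ has $\langle h,u_M-\tilde u\rangle>\eta$, add $\eta h$ to $\tilde u$. Each addition lowers $\|u_M-\tilde u\|_2^2$ by more than $\eta^2$. The procedure therefore stops within $T=(\kappa\eta)^{-2}$ steps. Label $M$ by $(x,\tilde u)$. There are at most $N(3n_0)^T$ labels.

Suppose $M$ and $M'$ share a label. Then $|\langle h,u_M-u_{M'}\rangle|\le2\eta$ for $h\in\mathcal N_x$. By maximality of $\mathcal N_x$, the same quantity is at most $14\eta$ for every $h\in\mathcal H$. Let $\mathcal V(w)$ contain $u_M$ for one MDP of each label. The theorem follows from (8) and $\|v^*-v^\pi\|_\infty\le\zeta$. ∎

## H Proof of Theorem 3.4

Fix a reference action $a_0$.

### H.1 Lower bound

Stable rest points are isolated, so there are at most countably many. In any corridor MDP, some $w$ is therefore reached with positive probability. Put $\pi=\pi_w$.

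The mean update is polynomial in the kernels. The proof of Proposition 3.1(b) thus applies, with neighborhoods taken within the episodic MDPs. It gives a $C^1$ family of locally unique rest points $w(M')$ with optimal policies.

**Step 1: Every architecture is linear on corridors.** Parametrize corridor MDPs by $\nu=(\nu_1,\dots,\nu_B)$, where $\nu_b$ is the law under $\pi$ of the transition at checkpoint $b$. These laws are positive and obey three linear conditions:

- actions follow $\pi$;
- the $s$-marginal of $\nu_1$ is uniform;
- the $s$-marginal of $\nu_{b+1}$ equals the $s'$-marginal of $\nu_b$.

Let $\mathcal T$ now denote the direction space of these conditions, and let $\nu$ represent our chosen MDP.

A window contains at most one checkpoint. Its other states are copies of that transition's endpoints, and its other actions follow $\pi$. A window after the last checkpoint depends only on the $s'$-marginal of $\nu_B$. Hence $F(w,\cdot)$ is linear in these coordinates, whatever $f$ is.

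Let $L\subseteq\mathcal T$ be its kernel, and let $\mathcal Z$ be the set of positive points of $\nu+L$. This convex set consists of all corridor MDPs with rest point $w$. The advantage of $\pi$ is a rational function on $\mathcal Z$ that vanishes near $\nu$. So $\pi$ is optimal throughout $\mathcal Z$.

**Step 2: The idle stages.** At each idle stage $h$, let action $a\ne a_0$ pay reward one with probability $e(h,s,a)\ge0$. All actions there have the same successor, so the optimal policy satisfies

$$
\tau\log\frac{\pi^*_h(a|s)}{\pi^*_h(a_0|s)}=e(h,s,a).
$$

Let $dF$ be the derivative of $F(w,\cdot)$ in $(X,e)$ at zero, with $X\in\mathcal T$. The derivative of $w(M')$ is $-(\partial_wF)^{-1}dF$. Differentiate the last display along the cone $e\ge0$, which spans the parameter space. This shows that $e$ is a linear function of $dF(X,e)$. Hence $\ker dF=L\times\{0\}$, and

$$
m\ge(H-B)S(A-1)+\operatorname{codim}L. \tag{9}
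$$

**Step 3: Splitting by checkpoint.** Let $\mathcal T_b=\{X\in\mathcal T:X_i=0\text{ for }i>b\}$ and $L_b=L\cap\mathcal T_b$. Put $\mathcal G_b=\{X_b:X\in\mathcal T_b\}$, and let $k_b$ be the codimension of $\{X_b:X\in L_b\}$ in $\mathcal G_b$. Summing the dimensions of successive quotients gives $\operatorname{codim}L=\sum_bk_b$.

We need two facts about a function that integrates to zero against all of $\mathcal G_b$.

First, it is a function of $(s,a)$ plus a function of $s'$. Indeed, $\mathcal G_b$ contains every signed measure whose $(s,a)$- and $s'$-marginals vanish.

Second, if $b\ge2$ and it depends on $s$ alone, then it is constant. Indeed, for any $y$ of sum zero and any probability law $\lambda$, the space $\mathcal G_b$ contains $y(s)\pi_{h_b}(a|s)\lambda(r,s')$. To see this, take $X_{b-1}$ with zero $(s,a)$-marginal and with $s'$-marginal $y$.

**Step 4: Constraints at one checkpoint.** For $\nu'\in\mathcal Z$, with values $v',q'$, put $\delta'=r+v'_{h_b+1}(s')-q'_{h_b}(s,a)$. Write $\delta$ for this function when $\nu'=\nu$.

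For $X\in L_b$ and small $t$, the point $\nu'+tX$ lies in $\mathcal Z$ and has the same kernels as $\nu'$ after stage $h_b$. Let $v^t$ be its value, and let $\mu'$ and $\dot\mu$ be the $s$-marginals of $\nu_b'$ and $X_b$. The advantage of $\pi$ vanishes at both points, so

$$
t\,X_b[\delta'](s,a)=\pi_{h_b}(a|s)\,(\mu'+t\dot\mu)(s)\,\big(v^t_{h_b}-v'_{h_b}\big)(s). \tag{10}
$$

We obtain three families of functions that integrate to zero against $X_b$ for all $X\in L_b$. Set $j_{B+1}=0$.

1. By (10), $c\,\delta'$ is such a function for every centered $c$. For $b<B$, the values at stages $h_b+1$ and $h_{b+1}$ differ by a constant. We can thus choose $j_{b+1}$ points of $\mathcal Z$ whose differences $v'_{h_b+1}-v_{h_b+1}$ are independent modulo constants. Together with $\nu$, they give $(1+j_{b+1})S(A-1)$ constraints.

2. Let $b\ge2$ and $x(X)(s)=\sum_aX_b[\delta](s,a)$. Take $\nu'=\nu$ in (10), write $\mu$ for $\mu'$, and let $t\to0$. Then $x(X)/\mu$ lies in the span of the constants and the differences of values at $h_b$. So $\dim x(L_b)\le j_b+1$. The functions $y(s)\delta$ with $y\perp x(L_b)$ give $S-\dim x(L_b)$ constraints.

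3. Suppose $b\ge2$, $j_b=0$ and $x(L_b)\ne0$. If $x(X)\ne0$, then by (10) it is proportional to the probability vector $\mu+t\dot\mu$ for all small $t\ne0$. So $\dot\mu=0$. Such $X$ span $L_b$, so a nonconstant function of $s$ gives one more constraint.

These constraints are independent on $\mathcal G_b$. Write a vanishing combination as

$$
c_0\delta+\sum_ic_i(\delta^{(i)}-\delta)+y_0(s),
$$

where $\delta^{(i)}$ corresponds to the $i$-th chosen point, each $c_i$ with $i\ge1$ is centered, and $y_0$ comes from family 3. By the first fact of Step 3, the coefficient $c_0$ of $r$ is zero. Hence its centered part (family 1) and its state part (family 2) both vanish. The dependence on $s'$ then makes each $c_i$ constant, as in Lemma B.1, and hence zero. The second fact gives $y_0=0$.

For $b\ge2$, families 2 and 3 give at least $S$ constraints when $j_b=0$, and at least $S-j_b-1\ge S-2j_b$ otherwise. Therefore

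$$
\operatorname{codim}L\ge\sum_{b=1}^B(1+j_{b+1})S(A-1)+\sum_{b=2}^B(S-2j_b).
$$

With (9), this gives $m\ge m^*+(S(A-1)-2)\sum_{b\ge2}j_b$. This proves $m\ge m^*$ and (3).

### H.2 Upper bound

Store actor coordinates $\theta_h(s,a)$ for $a\ne a_0$, and critics $u_2,\dots,u_B\in\mathbb R^S$. These are $m^*$ numbers. Set $\theta_h(s,a_0)=0$, $\pi_h\propto\exp(\theta_h/\tau)$, $h_{B+1}=H+1$ and $u_{B+1}=0$.

Ignore windows that do not start at a checkpoint. For a window starting at $h_b$, and $h_b\le h<h_{b+1}$, define

$$
R_h=r_h+\sum_{h<i<h_{b+1}}\big(r_i-\tau\log\pi_i(a_i|s_i)\big)+u_{b+1}(s_{h_{b+1}}),
$$

where $r_i$ is the reward of stage $i$. With $\pi_a=\pi_h(a|s)$, the increments $f$ are

$$
\begin{aligned}
\theta_h(s,a):&\quad\mathbf 1\{s_h=s\}\Big[\big(\pi_{a_0}\mathbf 1\{a_h=a\}-\pi_a\mathbf 1\{a_h=a_0\}\big)R_h-\pi_a\pi_{a_0}\theta_h(s,a)\Big],\\
u_b(s):&\quad\mathbf 1\{s_{h_b}=s\}\big[R_{h_b}-\tau\log\pi_{h_b}(a_{h_b}|s)-u_b(s)\big]\qquad(b\ge2).
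\end{aligned}
$$

This learner is smooth. Order its coordinates by decreasing stage, placing $u_b$ immediately after $\theta_{h_b}$. Each coordinate obeys

$$
x_{t+1}=x_t+\alpha_t\beta_t(y_t-x_t)+\alpha_t\varepsilon_t .
$$

Here $\beta_t\in[0,1]$ is the indicator that the coordinate is updated, multiplied by $\pi_a\pi_{a_0}$ for an actor coordinate. The target $y_t$ is $\mathbb E[R_h|s,a]-\mathbb E[R_h|s,a_0]$ for the actor, and $\mathbb E[R_{h_b}-\tau\log\pi_{h_b}\mid s]$ for the critic. It is a smooth function of the preceding coordinates. The noise $\varepsilon_t$ is a martingale difference, bounded by a continuous function of the preceding coordinates.

**Boundedness.** Suppose the preceding coordinates are almost surely bounded. Then $\sum\alpha_t\varepsilon_t$ has summable conditional variances, so it converges almost surely. Let $E_t=\sum_{i\ge t}\alpha_i\varepsilon_i$, which tends to zero, and put $x_t'=x_t+E_t$. Then

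$$
x'_{t+1}=(1-\alpha_t\beta_t)x_t'+\alpha_t\beta_t(y_t+E_t). \tag{11}
$$

This is a convex combination, so $x_t$ is bounded. By induction, all coordinates are almost surely bounded.

**Convergence.** Along almost every run, the action probabilities are now bounded away from zero. By reachability, so is $\mathbb E[\beta_t\mid\text{past}]$. The martingale $\sum\alpha_t(\beta_t-\mathbb E[\beta_t\mid\text{past}])$ converges, so $\sum\alpha_t\beta_t=\infty$.

By (11) and a second induction, each coordinate converges to the limit of its target. The soft Bellman equations identify these limits as

$$
\theta_h(s,a)=q_h^*(s,a)-q_h^*(s,a_0),\qquad u_b=v_{h_b}^*.
$$

The limiting policy is optimal. At this point $\partial_wF$ is triangular, with diagonal entries $-\mathbb E\beta<0$, so the rest point is stable. ∎
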